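# Teaching the Crowd in the Right Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Does it matter in which order a teacher shows her examples? We ask this for the noise-tolerant learner of Singla et al. (2014), who keeps a hypothesis until it errs and then draws a new one from a posterior. This learner has been analyzed through the identity that her hypothesis is distributed as the posterior, which would make order irrelevant. The identity is false. We prove that it holds in one direction, up to the optimal factor $1/(1-\ln 2)$. In the other direction it fails badly: a well-ordered sequence reaches error $\epsilon$ after $\Theta(\sqrt{\log(1/\epsilon)})$ examples, whereas the posterior needs $\Theta(\log(1/\epsilon))$. We then determine how well the shortest sequence can be approximated. For $n$ equally likely binary hypotheses and any fixed noise level, we give a polynomial-time policy with ratio $(1+o(1))\sqrt{\ln n}$ for every $\epsilon\le 1/4$. We also prove that ratio $(1-\delta)\sqrt{\ln n}$ is NP-hard for every $\delta>0$. The threshold is thus the square root of the one for noise-free teaching.

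## 1. Introduction

Crowd workers can be trained for a labeling task by showing them a few solved examples. Singla et al. (2014) model such a worker as a random walk over hypotheses. She stays where she is while her predictions are right. After a mistake, she jumps to a hypothesis drawn from a posterior that discounts past errors. Their policy STRICT selects a *set* of examples that makes this posterior accurate. The link between the walk and the posterior is their Lemma 1, which asserts that the two have the same distribution at all times.

We study a question that this lemma appears to close: *what can the teacher gain by choosing the order, and can a near-optimal sequence be found efficiently?*

An example affects this learner in two ways. It lowers the weight of the hypotheses it contradicts, and it forces her to draw again if she holds one of them. The posterior records only the first effect. A teacher who keeps forcing new draws obliges a failing learner to be unlucky many times, and these small probabilities multiply. The error exponent is then a product of two factors, each of which grows with the length of the lesson. Lowering weights is essentially a convex problem, while forcing draws is a set cover problem. The logarithmic hardness of set cover affects only one factor, and so it costs only $\sqrt{\ln n}$ in length.

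Section 3 replaces the lemma by a sharp inequality (Theorem 1) and finds the true rate of learning (Theorem 2). Section 4 gives the teaching policy (Theorem 3), the matching hardness result (Theorem 4), and stronger bounds for linear separators (Theorem 5). All proofs are in the supplementary material.

## 2. Background and Teaching Process

### 2.1 The domain and the teaching protocol

Let $\mathcal X$ be a finite set of examples with labels $y(x)\in\{-1,1\}$, and let $\mathcal H$ be a class of $n\ge2$ functions $h:\mathcal X\to\mathbb R$. An example $x$ *refutes* $h$ if $\operatorname{sgn}h(x)\neq y(x)$. The target $h^*\in\mathcal H$ is refuted by no example. We call the other hypotheses *rivals* and assume that each is refuted by some example. A *cover* is a collection of examples that together refute all rivals.

The teacher fixes a sequence $x_1,\dots,x_T$ and receives no feedback. Examples may repeat; we return to distinct examples in Section 4.1. Let $\mathrm{fail}$ be the probability that the learner ends at a rival. Let $\mathrm{OPT}(\epsilon)$ be the least length of a sequence with $\mathrm{fail}\le\epsilon$, and write $\lambda=\ln(1/\epsilon)$ throughout. The learner's expected error rate on $\mathcal X$ satisfies
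$$\mathrm{fail}/|\mathcal X|\;\le\;\mathbb E[\mathrm{err}]\;\le\;\mathrm{fail}. \tag{1}$$

### 2.2 Existing teaching models

**Noise-free teaching:** When refuted hypotheses are discarded, optimal teaching is minimum set cover (Goldman & Kearns, 1995). Its approximation threshold is $\ln n$ (Feige, 1998; Moshkovitz, 2015; Dinur & Steurer, 2014). Order is known to matter for learners with local preferences (Chen et al., 2018) and for the randomized learners of Balbach & Zeugmann (2006; 2011). The latter also redraw after a mistake, but they draw uniformly among the hypotheses consistent with their memory and accumulate no weights.

**Noise-tolerant teaching:** The closest work is that of Singla et al. (2014). They bound the number of examples that STRICT needs for posterior error $\epsilon$ by $\log\frac1{P_0(h^*)\epsilon}$ times the optimum for error $P_0(h^*)\epsilon/2$, where $P_0$ is the prior. For a uniform prior this factor is $\ln n+\lambda$. Mac Aodha et al. (2018) adopt the same random walk. Devidze et al. (2020) let the learner sample from the posterior directly, and Telle et al. (2026) study batch learners with faulty consistency checks.

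Some lazy samplers do track a posterior exactly, such as the shrinking dartboard (Geulen et al., 2010) and win-stay, lose-sample (Bonawitz et al., 2014). They *keep* a refuted hypothesis with probability equal to its discount factor, whereas the learner studied here always redraws. We know of no earlier analysis of this difference.

## 3. Model of the Learner

We use the learner of Singla et al. unchanged. She has a prior $P_0$ of full support and a parameter $0<\alpha<\infty$. Put $\ell(h,x)=\ln(1+e^{\alpha|h(x)|})\ge\ln2$ if $x$ refutes $h$, and $\ell(h,x)=0$ otherwise. Let $N_t(h)$ count the refutations of $h$ among $x_1,\dots,x_t$, and define
$$L_t(h)=\sum_{s\le t}\ell(h,x_s),\qquad Q_t(h)=P_0(h)e^{-L_t(h)},\qquad P_t(h)=\frac{Q_t(h)}{Z_t},$$
where $Z_t=\sum_hQ_t(h)\le1$. At time $0$ the learner draws a hypothesis from $P_0$. At time $t$ she keeps it unless $x_t$ refutes it, in which case she draws from $P_t$. Let $M_t$ be the law of her hypothesis after $t$ examples.

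**The walk is not the posterior.** Lemma 1 of Singla et al. states that $M_t=P_t$. Take a uniform prior and a single rival $h$, and refute it repeatedly with $e^{-\ell}=w$. The learner still holds $h$ only if every draw returned it, so
$$M_t(h)=\prod_{s=0}^t\frac{w^s}{1+w^s},\qquad\text{whereas}\qquad P_t(h)=\frac{w^t}{1+w^t}.$$
In the proof of that lemma, the redrawing term is multiplied by the indicator that the new hypothesis errs. It should be multiplied by the probability that the old one did.

**Order matters.** Now take a uniform prior and two rivals $g,h$. Let $x$ refute only $g$ and $x'$ refute only $h$, both with factor $w$. Show $k$ copies of $x$ and then $k$ copies of $x'$. The learner may start at $h$ and jump once to $g$, so $\mathrm{fail}\ge w^k/9$. Alternating the same examples gives $\mathrm{fail}\le2^kw^{k(k-1)/2}$, by Lemma A below. The model therefore predicts an advantage of interleaved over blocked practice, reminiscent of the effect observed by Kornell & Bjork (2008).

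Our first result shows that the posterior is nevertheless a safe upper estimate.

**Theorem 1.** *For every instance, every sequence, every $t$ and every $h\in\mathcal H$,*
$$M_t(h)\le\frac{P_t(h)}{1-\ln2}<3.26\,P_t(h).$$
*The constant $1/(1-\ln 2)$ cannot be lowered.*

Hence any upper bound on the expected error of the posterior, including the one for STRICT, holds for the actual learner up to this factor.

There is no converse. The posterior needs $\Omega(\lambda)$ examples to reach error $\epsilon$, since $L_t(h)$ grows at most linearly. The learner is quadratically faster on every instance. For $z\in\mathbb R_{\ge0}^{\mathcal X}$ write $|z|=\sum_xz_x$, $N_z(h)=\sum_{x\text{ refutes }h}z_x$ and $L_z(h)=\sum_xz_x\ell(h,x)$. Consider the second-order cone program
$$\Gamma=\min\{|z|:\ N_z(h)L_z(h)\ge1\text{ for all rivals }h\}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every instance and all sufficiently small $\epsilon$,*
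$$\tfrac12\,\Gamma\sqrt\lambda\;\le\;\mathrm{OPT}(\epsilon)\;\le\;C\,\Gamma\sqrt{\lambda\ln n}.$$
*A sequence meeting the upper bound can be found in expected polynomial time.*

The constraint in $\Gamma$ is the product described in the introduction. To keep $h$, the learner must draw it about $N(h)$ times, and each draw costs up to $L(h)$ in the exponent.

## 4. Teaching Algorithm

In Theorem 2, how small $\epsilon$ must be depends on the instance. We now seek a guarantee that holds for every $\epsilon\le1/4$ and has the best leading constant. Call an instance *$(a,b)$-regular* if the prior is uniform and every nonzero $\ell(h,x)$ lies in $[a,b]$, where $\ln 2\le a\le b$. For hypotheses with values $\pm1$ we have $a=b=\ln(1+e^\alpha)$.

Some restriction of each kind is necessary for a ratio below $\ln n$. With a uniform prior, $\alpha=\infty$ and $\epsilon=1/4$, the feasible sequences are exactly the covers. The same is true for any $\alpha$ if each rival has prior $n^{-3}$ and $\epsilon=n^{-4}$.

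The policy rounds fractional solutions to *blocks* of examples, each of which is a cover. Rounding is by the method of conditional expectations (Raghavan, 1988), with the potentials given in the proof of Theorem 3.

> **Policy 1: Interleaved teaching**
>
> 1. Set $\Lambda=\max\{16,\ln 2n\}$ and $\eta=\Lambda^{-1/4}$.
> 2. Find $z^1\ge0$ minimizing $|z|$ subject to $N_z(h)\ge1$ for all rivals. Let $\tau=|z^1|$.
> 3. Find $z^2\ge0$ minimizing $|z|$, within a factor 2, subject to $\sum_{h\ne h^*}e^{-N_z(h)/2}\le\frac12$. Let $B=|z^2|$.
> 4. Set $k_1=\lceil\sqrt{2\lambda/(a(1-\eta)\Lambda)}\,\rceil$. Build a sequence of $\lceil2/\eta\rceil+k_1+1$ blocks of length $\lceil\tau\Lambda\rceil$, each rounded from $z^1$ so as to keep the counts $N_t(h)$ balanced.
> 5. Set $k_2=\lceil\sqrt{4\lambda\tau/B}\,\rceil$. Round $z^2+(B/\tau)z^1$ to one block of length $\lceil2B\rceil$, and build a second sequence from $k_2+1$ copies of it.
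> 6. Output the shorter sequence.

### 4.1 Approximation Guarantees

**Theorem 3.** *On an $(a,b)$-regular instance with $\epsilon\le1/4$, Policy 1 runs in deterministic time polynomial in $n$, $|\mathcal X|$ and $\lambda$. Its output has $\mathrm{fail}\le\epsilon$ and length at most*
$$\Big(\sqrt{(b/a)\ln n}+O_b(\ln^{1/4}n)\Big)\,\mathrm{OPT}(\epsilon).$$

The ratio does not depend on $\epsilon$, and the comparison is with the best sequence for the same tolerance. By (1), the output also has expected error at most $\epsilon$. Its length is within the same ratio of the shortest sequence with expected error $\epsilon/|\mathcal X|$.

The policy uses only $a$ and the pattern of refutations. If enough examples share each pattern, as in the richness assumption of Singla et al., it can be run without repeating an example.

For binary hypotheses the ratio is optimal, including its leading constant.

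**Theorem 4.** *Fix $0<\alpha<\infty$ and $\delta>0$. It is NP-hard to approximate $\mathrm{OPT}(\epsilon)$ within $(1-\delta)\sqrt{\ln n}$, even for $\pm1$-valued hypotheses, a uniform prior and $\lambda=O(\ln^3n)$. The same holds with expected error in place of $\mathrm{fail}$, and when repetitions are forbidden.*

The hardness of set cover supplies a rival that survives any short stretch of the lesson. We need more: the survivor must also have been refuted rarely in the past, so that the learner is not too unlikely to draw it. We obtain such survivors by building a balanced gadget into the reduction of Lund & Yannakakis (1994), Feige (1998) and Moshkovitz (2015).

### 4.2 Teaching Complexity for Linear Separators

For linear separators the dependence on $n$ can be removed.

**Theorem 5.** *Let the hypotheses be hyperplanes in $\mathbb R^d$.*

*(i) On $(a,b)$-regular instances with $\epsilon\le1/4$, a randomized polynomial-time policy has ratio $O_b(\sqrt{d\ln2\tau})$. For $d\le3$ it has ratio $O_b(1)$.*

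*(ii) If every full-dimensional cell of the arrangement contains an example, then for every prior and every $\alpha$,*
$$\mathrm{OPT}(\epsilon)\le2\log_2\frac1{P_0(h^*)}+2\sqrt{2\log_2\frac1\epsilon}+6 .$$
*If every such cell contains this many examples, none need be repeated.*

In the setting of (ii), Singla et al. state a bound of $8\log^2(2/\epsilon)$ examples for STRICT and $O(\log\frac1{P_0(h^*)\epsilon})$ for a randomized policy.

## 5. Conclusions

The learner of Singla et al. is never much worse than her posterior, and in a good order she needs quadratically fewer examples. For binary hypotheses and a uniform prior, teaching her optimally has approximation threshold $\sqrt{\ln n}$.

We have not determined the best leading constant when $a<b$, or the approximability of expected error without the slack in (1). Our results concern the model, and we ran no experiments. Whether crowd workers behave like the walk or like the posterior could be tested by showing the same images in blocked and in interleaved order.

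## References

- Balbach, F. J. and Zeugmann, T. Teaching memoryless randomized learners without feedback. *ALT*, 2006.
- Balbach, F. J. and Zeugmann, T. Teaching randomized learners with feedback. *Information and Computation*, 209(3), 2011.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Bonawitz, E., Denison, S., Gopnik, A., and Griffiths, T. Win-stay, lose-sample: a simple sequential algorithm for approximating Bayesian inference. *Cognitive Psychology*, 2014.
- Brönnimann, H. and Goodrich, M. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 1995.
- Chen, Y., Singla, A., Mac Aodha, O., Perona, P., and Yue, Y. Understanding the role of adaptivity in machine teaching: the case of version space learners. *NeurIPS*, 2018.
- Devidze, R., Mansouri, F., Haug, L., Chen, Y., and Singla, A. Understanding the power and limitations of teaching with imperfect knowledge. arXiv:2003.09712, 2020.
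- Dinur, I. and Steurer, D. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.
- Feige, U. A threshold of ln n for approximating set cover. *JACM*, 1998.
- Geulen, S., Vöcking, B., and Winkler, M. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
- Goldman, S. and Kearns, M. On the complexity of teaching. *JCSS*, 1995.
- Kornell, N. and Bjork, R. Learning concepts and categories: is spacing the "enemy of induction"? *Psychological Science*, 2008.
- Lund, C. and Yannakakis, M. On the hardness of approximating minimization problems. *JACM*, 1994.
- Mac Aodha, O., Su, S., Chen, Y., Perona, P., and Yue, Y. Teaching categories to human learners with visual explanations. *CVPR*, 2018.
- Matoušek, J. Reporting points in halfspaces. *Computational Geometry*, 1992.
- Moshkovitz, D. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing*, 2015.
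- Naor, M., Schulman, L., and Srinivasan, A. Splitters and near-optimal derandomization. *FOCS*, 1995.
- Raghavan, P. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *JCSS*, 1988.
- Singla, A., Bogunovic, I., Bartók, G., Karbasi, A., and Krause, A. Near-optimally teaching the crowd to classify. *ICML*, 2014. arXiv:1402.2092.
- Telle, J. A., Håvardstun, B., and Hernández-Orallo, J. Teaching and learning under deductive errors. arXiv:2605.13384, 2026.

## A. Supplementary Material

### A.1 Proofs

**Proof of Theorem 1.** Let $m_s$ be the probability that the learner draws at time $s$, so $m_0=1$. Put
$$c_t=\sum_{s=0}^t\frac{m_s}{Z_s},\qquad c_{-1}=0,\qquad R_t=Z_tc_t.$$
Fix $t$. Let $r(h)$ be the last time up to $t$ at which $h$ is refuted, or $0$ if there is none. The learner holds $h$ at time $t$ exactly when she drew it at some time $s\in[r(h),t]$. These events are disjoint, and $Q_s(h)=Q_t(h)$ for such $s$. Therefore
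$$M_t(h)=Q_t(h)\,(c_t-c_{r(h)-1})\le R_tP_t(h), \tag{2}$$
with equality if $h$ has not been refuted.

Let $u_s=P_t(\{h:r(h)\ge s\})$, so that $1\ge u_1\ge\dots\ge u_{t+1}=0$. Summing the identity in (2) over $h$ gives
$$R_t=1+\sum_{s=1}^t(u_s-u_{s+1})\frac{Z_t}{Z_{s-1}}R_{s-1}. \tag{3}$$
Every $h$ has $Q_{s-1}(h)\ge Q_t(h)$, and if $r(h)\ge s$ then $Q_{s-1}(h)\ge2Q_t(h)$. So $Z_{s-1}\ge(1+u_s)Z_t$, and the coefficients in (3) sum to at most
$$\sum_s\frac{u_s-u_{s+1}}{1+u_s}\le\int_0^1\frac{du}{1+u}=\ln2 .$$
Since $R_0=1$, induction gives $R_t\le1/(1-\ln2)$.

For sharpness, take a uniform prior with $m$ rivals and $m$ examples. Let the $i$th example refute only the $i$th rival, with $e^{-\ell}=w<1/2$. Cycle through the examples $k$ times, and let $m\to\infty$ with $k$ and $w$ fixed. All posterior probabilities are at most $w^{-k}/m$.

For $m\le t\le km$, the last $m$ examples refute each rival exactly once. So only the terms with $s>t-m$ appear in (3), and for them $Z_{s-1}=(1+(1/w-1)u_s)Z_t$. Their coefficients form a Riemann sum that converges, uniformly in $t$, to
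$$\kappa=\int_0^1\frac{du}{1+(1/w-1)u}.$$
Induction on $j$ gives $R_t\ge1+\kappa+\dots+\kappa^j-o(1)$ for $jm\le t\le km$. Finally $M_t(h^*)=R_tP_t(h^*)$, the integer $k$ is arbitrary, and $\kappa\to\ln2$ as $w\to1/2$. ∎

The next two lemmas bound the failure probability from above and below.

**Lemma A.** *Suppose the sequence is a concatenation of covers, the $j$th of which starts just after time $t_{j-1}$. Then $\mathrm{fail}\le\prod_j(1-P_{t_{j-1}}(h^*))$.*

*Proof.* The learner never leaves $h^*$, and $P_t(h^*)$ is nondecreasing in $t$. If she holds a rival at time $t_{j-1}$, she must draw during the $j$th cover. The first such draw returns $h^*$ with probability at least $P_{t_{j-1}}(h^*)$. ∎

**Lemma B.** *Extend $x_1,\dots,x_T$ arbitrarily to a length $T'>T$, and partition $\{1,\dots,T'\}$ into intervals. For each interval $I$, let $g_I$ be a rival that is not refuted at any time in $I$. Then the original sequence has $\mathrm{fail}\ge\prod_IQ_{\max I}(g_I)$.*

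*Proof.* Consider the trajectory on which a draw at time $s\le T$ returns $g_I$, where $I$ contains $s+1$. This draw has probability $P_s(g_I)\ge Q_{\max I}(g_I)$. The next draw comes after time $\max I$, so each interval is used at most once. The trajectory ends at a rival. ∎

**Proof of Theorem 2.** *Lower bound.* Take a feasible sequence and a rival $h$. If every draw returns $h$, there are at most $N_T(h)+1$ draws, each of probability at least $Q_T(h)$. Hence
$$\lambda\le(N_T(h)+1)\big(L_T(h)+\ln(1/P_0(h))\big).$$
On a fixed instance, $L_T(h)$ and $N_T(h)$ are within constant factors of each other. So both tend to infinity as $\epsilon\to0$, and eventually $N_T(h)L_T(h)\ge\lambda/4$. The vector of example counts, multiplied by $2/\sqrt\lambda$, is then feasible for $\Gamma$.

*Upper bound.* Compute a feasible $z$ with $|z|\le2\Gamma$. Let $\nu$ be the equal mixture of $z/|z|$ and the uniform distribution on a cover of size at most $n$. A sample from $\nu$ refutes a rival $h$ with probability
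$$\nu_h\ge\max\Big\{\frac{N_z(h)}{2|z|},\frac1{2n}\Big\}.$$
Put $\Delta_h=\lceil\ln(32n^3)/\nu_h\rceil\le16n^2$. Arrange $16n^2$ independent samples in a cycle. By a union bound, with probability at least $1/2$ every rival $h$ is refuted in every $\Delta_h$ consecutive positions. Resample until this holds.

Set $K=\sqrt{\lambda\ln n}$ and $\gamma=K/(8|z|\ln(32n^3))$. Feasibility of $z$ gives $\gamma\Delta_h\le KL_z(h)/2$. The teacher first shows $\lceil Kz_x\rceil$ copies of each $x$, finishing at time $t_0$. She then follows the cycle until time $T=t_0+\lceil(\lambda+2)/\gamma\rceil$. For small $\epsilon$, all $t\ge t_0$ and all rivals $h$,
$$P_t(h)\le\frac{e^{-KL_z(h)}}{P_0(h^*)}\le\frac{e^{-\gamma\Delta_h}}n .$$

Let $V_t$ be the failure probability of a learner who holds a fresh sample from $P_t$ at time $t$. We show by backward induction that $V_t\le e^{-\gamma(T-t)}$ for $t_0\le t\le T$. Suppose the sample is a rival $h$. Either she redraws by time $\min\{T,t+\Delta_h\}$, or $T-t<\Delta_h$. In both cases she fails with probability at most $e^{-\gamma(T-t-\Delta_h)}$. Multiplying by $P_t(h)$ and summing over rivals completes the induction.

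By Theorem 1 at time $t_0$, we get $\mathrm{fail}\le4V_{t_0}\le\epsilon$. The length is at most $K|z|+|\mathcal X|+(\lambda+2)/\gamma+1$, which is $O(\Gamma\sqrt{\lambda\ln n})$ for small $\epsilon$. ∎

**Proof of Theorem 3.** Let $W_t=\sum_{h\ne h^*}e^{-L_t(h)}$. This quantity is nonincreasing. As the prior is uniform, $P_t(h)=e^{-L_t(h)}/(1+W_t)$ and $1-P_t(h^*)\le W_t$.

*Step 1: lower bounds on the optimum.* Take an optimal sequence, of length $T$, and put $\rho=T/\tau$. We claim that
$$\rho\ge1,\qquad B\le16\,bT,\qquad\sqrt{2\lambda/b}\le\rho+4. \tag{4}$$
By (2), an unrefuted rival would have $M_T(h)=M_T(h^*)\ge3/4$, which is impossible. So the sequence is a cover, and the definition of $\tau$ gives $\rho\ge\min_{h\neq h^*}N_T(h)\ge1$.

By Theorem 1, $P_T(h^*)\ge\frac34(1-\ln2)>\frac15$, so $W_T<4$. Every term of $W_T$ is at most $1/2$, and hence
$$\sum_{h\ne h^*}e^{-4bN_T(h)}\le\sum_{h\ne h^*}e^{-4L_T(h)}\le W_T/8<\tfrac12 .$$
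Thus $8b$ times the vector of example counts is feasible in line 3 of the policy, and $B\le16bT$.

Let $t_0$ be the first time with $W_{t_0}\le6$. If $t_0>0$, Theorem 1 gives $M_{t_0-1}(h^*)\le3.26/7<1/2$. Fix a rival $h$ and write $N=N_T(h)$. The learner fails if both of the following happen:

- she holds a rival at time $t_0-1$ (no condition if $t_0=0$);
- all her draws from time $t_0$ on, if any, return $h$.

A draw at time $t\ge t_0$ returns $h$ with probability at least $e^{-bN_t(h)}/7$. On this event $N_t(h)$ strictly increases from one such draw to the next. So $\epsilon\ge\frac12\prod_{i=0}^N(e^{-bi}/7)$. Using $b\ge\ln2$,
$$\lambda\le\ln2+(N+1)\ln7+\tfrac b2N(N+1)\le\tfrac b2(N+4)^2 .$$
Choosing $h$ with the least $N$ proves (4).

*Step 2: the first sequence.* Let $\Phi=\sum_{h\ne h^*}e^{-\eta N_t(h)}$ at the start of a block, and let $\Phi'$ be its value at the end. Suppose the block consists of $\lceil\tau\Lambda\rceil$ independent samples from $z^1/\tau$. Each sample refutes each rival with probability at least $1/\tau$. So the number $U$ of rivals that the block misses has mean below $ne^{-\Lambda}\le1/2$. Also $\mathbb E\Phi'\le\beta\Phi$, where $\beta=e^{-(1-e^{-\eta})\Lambda}$.

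The variable $U+\Phi'/(2\beta\Phi)$ thus has mean below 1, and its conditional expectations are explicit sums over rivals. Fix the samples one at a time without increasing the conditional expectation. The resulting block is a cover, and
$$\Phi'\le2\beta\Phi\le e^{-\eta(1-\eta)\Lambda}\,\Phi .$$
The last step uses $1-e^{-\eta}\ge\eta-\eta^2/2$ and $\ln2\le\eta^2\Lambda/2$.

Initially $\Phi\le e^\Lambda$. Since $\eta\le1/2<a$, we have $W\le\Phi^{a/\eta}$. So after $\lceil2/\eta\rceil+i$ blocks, $W\le e^{-a(1-\eta)\Lambda i}$. Lemma A gives $\mathrm{fail}\le e^{-a(1-\eta)\Lambda k_1^2/2}\le\epsilon$. The length is $T_1\le\tau(\Lambda+1)(k_1+2/\eta+2)$, so by (4),
$$\frac{T_1}T\le(1+O(\eta))\Big(1+\frac4\rho\Big)\sqrt{\frac{b\Lambda}a}+O\Big(\frac\Lambda{\eta\rho}\Big). \tag{5}$$

*Step 3: the second sequence.* For $\theta>0$ let $z=z^2+\theta z^1$. Take $\lceil|z|\rceil$ independent samples from $z/|z|$, and let $N(h)$ count those that refute $h$. Then $\mathbb E\,2^{-N(h)}\le e^{-N_z(h)/2}$. Conditional expectations yield a block of length $\lceil B+\theta\tau\rceil$ with
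$$\sum_{h\ne h^*}2^{-N(h)}\le\tfrac12e^{-\theta/2}. \tag{6}$$
In particular, this block is a cover.

The policy takes $\theta=B/\tau$. After $i\ge1$ copies, $W\le e^{-iB/(2\tau)}$, so Lemma A gives $\mathrm{fail}\le e^{-Bk_2^2/(4\tau)}\le\epsilon$. As $B\ge1$, the length is $T_2\le6B+6\sqrt{B\tau\lambda}$. By (4), $T_2/T=O(b\sqrt\rho)$.

*Step 4: the shorter of the two.* By Step 3 there is $c=c(b)>0$ such that $T_2/T\le\sqrt\Lambda$ whenever $\rho\le c\Lambda$. If instead $\rho>c\Lambda$, then (5) gives $T_1/T\le\sqrt{b\Lambda/a}+O_b(\Lambda^{1/4})$. Since $\Lambda=\ln n+O(1)$, the theorem follows. ∎

The hardness proof needs a balanced version of the anti-universal sets of Naor et al. (1995). We follow their splitting construction and add the bound on the marginals. Write $[D]=\{1,\dots,D\}$. A string $\omega\in[D]^\Sigma$ *avoids* a partial function $\psi$ from $\Sigma$ to $[D]$ if $\omega(\sigma)\ne\psi(\sigma)$ wherever $\psi$ is defined.

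**Lemma C.** *Fix $D\ge4$. Let $J$ be a large perfect square and let $|\Sigma|\le e^J$. In deterministic time $e^{O(J)}$ one can construct a list $\Omega$ of $(1-1/D)^{-J}e^{o(J)}$ strings in $[D]^\Sigma$ with the following property. For every $\psi$ defined on at most $J$ points, there is a distribution on the strings of $\Omega$ avoiding $\psi$ such that*
$$\Pr[\omega(\sigma)=i]\le\frac1{D-3}\quad\text{for all }\sigma\in\Sigma,\ i\in[D].$$

*Proof.* Let $j=\sqrt J$ and $R=\{0,\dots,J^4-1\}$. We first build a list $\Omega_0$ in $[D]^R$ that has the property for all $\psi$ defined on at most $j$ points.

Draw $\lceil J(1-1/D)^{-j}\rceil$ uniform strings. The number that avoid $\psi$ has mean $\mu_\psi\ge J$. The number that avoid $\psi$ and take a given value at a given coordinate has mean at most $\mu_\psi/(D-1)$. We require:

- each count of the first kind is at least $(1-1/D)\mu_\psi$;
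- each count of the second kind is at most $(1+1/D)\mu_\psi/(D-1)$.

By Chernoff's bounds, each requirement fails with probability at most $e^{-J/(3D^3)}$. There are only $e^{O(j\ln J)}=e^{o(J)}$ requirements. The method of conditional expectations, applied to the sum of the exponential moments behind these bounds, meets all of them in time $e^{o(J)}$. A uniform avoider of $\psi$ then has marginals at most $(D+1)/(D-1)^2\le1/(D-3)$.

Now identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$. A member of $\Omega$ is specified by one of the first $J^3$ primes $p$ (so $p<J^4$), a partition of $R$ into $j$ intervals, and strings $\omega_1,\dots,\omega_j\in\Omega_0$. Its value at $\sigma$ is $\omega_c(\sigma\bmod p)$, where the $c$th interval contains $\sigma\bmod p$. This list has the stated size.

Given $\psi$, the product of the pairwise differences within its domain is less than $2^{J^3}$. So one of our primes divides none of these differences, and reduction modulo this prime is injective on the domain. Choose intervals that each contain at most $j$ of the residues. Draw each $\omega_c$ uniformly among the avoiders of the part of $\psi$ that falls in the $c$th interval. The resulting string avoids $\psi$ and has the required marginals. ∎

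**Proof of Theorem 4.** A *label cover* instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. Edge $e$ has a left end $u(e)$ and a right end $v(e)$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $u(e)$ to that of $v(e)$. The *value* is the largest fraction of edges that a labeling satisfies. We use the following result.

> **Theorem** (Dinur & Steurer, 2014, Corollary 1.4). *For every constant $c>0$, given a label cover instance of size $m$ with $|\Sigma|\le m$, it is NP-hard to decide whether its value is $1$ or at most $(\log m)^{-c}$.*

*The construction.* Take $c=3$, fix a large integer $D$, and let $k=|E|\le m$. Terms $o(1)$ refer to $m\to\infty$. Let $J$ be the least perfect square above $D^3\ln m$, and take $\Omega$ from Lemma C.

A *port* at a right vertex $v$ is a pair of edges $(e,f)$ with $v(e)=v$ and $u(f)=u(e)$. The edge $f$ serves as a copy of the vertex $u(e)$, which spares us any regularity assumption. A *gadget* is a tuple $G=((e_1,f_1),\dots,(e_D,f_D))$ of ports at a common vertex. The teaching instance is as follows.

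- The examples are the pairs $(f,\sigma)\in E\times\Sigma$, all labeled $+1$. The target is constantly $+1$.
- There is one rival $(G,\omega)$ for each gadget $G$ and each $\omega\in\Omega$. It takes the value $-1$ on $(f,\sigma)$ if $f=f_i$ and $\omega(\pi_{e_i}(\sigma))=i$ for some $i$. Otherwise it takes the value $+1$.
- The prior is uniform and $\epsilon=2^{-J^3}$.

Every refutation costs $\ell=\ln(1+e^\alpha)$. There are at most $m^{2D}$ gadgets, so the construction takes polynomial time, and
$$(1-o(1))\,J/D\le\ln n\le(1+O(1/D))\,J/D. \tag{7}$$
In particular $\lambda=O(\ln^3n)$ for fixed $D$.

*Value 1.* Take a satisfying labeling. For each $f\in E$, take the example $(f,\sigma)$ in which $\sigma$ is the label of $u(f)$. These $k$ examples form a cover. Indeed, if the vertex of $G$ has label $\sigma'$ and $i=\omega(\sigma')$, then the example taken for $f_i$ refutes $(G,\omega)$. (So if some rival is refuted by no example, the value is not 1 and we answer at once.)

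After $j$ copies of this cover, $1-P_t(h^*)\le ne^{-\ell j}$. Lemma A gives
$$\mathrm{OPT}(\epsilon)\le k\Big(\sqrt{2\lambda/\ell}+\frac{\ln n}\ell+3\Big)=(1+o(1))\,k\sqrt{2\lambda/\ell}. \tag{8}$$

*Small value.* Take a feasible sequence of length $T$, and let $q=\lfloor T/(kJ)\rfloor+1$. Extend the sequence to length $qkJ>T$ and divide it into $q$ *epochs* of length $kJ$.

A *touch* of a gadget $G$ is a pair $(t,i)$ such that $x_t=(f_i,\sigma)$ for some $\sigma$. Its *symbol* is $\pi_{e_i}(\sigma)$, if this is defined. Two touches *clash* if they have the same symbol and different indices $i$.

Choose a random gadget as follows. Pick $v$ with probability proportional to its degree. Then pick $D$ independent ports, each by choosing $e$ uniformly at $v$ and $f$ uniformly at $u(e)$. Each $f_i$ is then uniform on $E$.

Fix an epoch $j$. Write the number of touches of $G$ in epoch $j$ as $\phi\cdot DJ$, and the number in epochs $1,\dots,j$ as $\theta\cdot jDJ$. Then $\mathbb E\phi=\mathbb E\theta=1$.

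**Claim.** *Some gadget has $\phi+\theta\le2+2/D$ and has no clash within epoch $j$.*

By Markov's inequality, $\phi+\theta\le2+2/D$ with probability at least $1/(D+1)$, and then $\phi\le3$. So it suffices to show that the probability of having both $\phi\le3$ and a clash is $o(1)$.

Let $S_f$ be the set of labels shown with $f$ during the epoch. Label the graph at random, independently at each vertex:

- A left vertex $u$ picks a uniform edge $f$ at $u$ and takes a uniform label from $S_f$.
- A right vertex $v$ picks a random port $(e',f')$ at $v$ and a uniform $\sigma'\in S_{f'}$, and takes the label $\pi_{e'}(\sigma')$.

Labels left undefined are arbitrary. For a uniform edge $e$, the pairs $(e,f)$ and $(e',f')$ determined by its two ends are distributed as two ports of a random gadget. If these ports clash and $|S_f|,|S_{f'}|\le3DJ$, then $e$ is satisfied with conditional probability at least $(3DJ)^{-2}$. A union bound over pairs of ports gives
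$$\Pr[\phi\le3\text{ and there is a clash}]\le D^2(3DJ)^2(\log m)^{-3}=o(1).$$
This proves the claim.

Fix such a gadget $G$ for epoch $j$. Cut the epoch greedily into maximal intervals with at most $J$ touches of $G$. One time step contributes at most $D$ touches, so the number of intervals is at most $\phi DJ/(J-D)+1\le\phi D+2$.

In one interval $I$, let $\psi$ map the symbol of each touch $(t,i)$ to $i$. This is well defined because there is no clash. If $\omega$ avoids $\psi$, then $(G,\omega)$ is not refuted in $I$.

Draw $\omega$ from the distribution of Lemma C. Each touch in epochs $1,\dots,j$ causes a refutation of $(G,\omega)$ with probability at most $1/(D-3)$, and every refutation comes from a touch. So some rival $g_I=(G,\omega)$ survives $I$ and satisfies
$$-\ln Q_{\max I}(g_I)\le\ln n+\frac{\ell\,\theta jDJ}{D-3}.$$
By the arithmetic–geometric mean inequality, $\phi\theta\le(1+1/D)^2$. Using also $\phi,\theta\le3$ and (7), the intervals of epoch $j$ contribute at most
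$$(\phi D+2)\Big(\ln n+\frac{\ell\,\theta jDJ}{D-3}\Big)\le(1+O(1/D))\,\ell DJj+O(J).$$
Summing over epochs and applying Lemma B,
$$\lambda\le(1+O(1/D))\,\ell DJ\,\frac{q(q+1)}2+O(qJ).$$
Since $\lambda=J^3\ln2$, this forces $q\to\infty$, and hence
$$T\ge(q-1)kJ\ge(1-O(1/D)-o(1))\,k\sqrt{2\lambda/\ell}\,\sqrt{J/D}.$$
By (7), this exceeds the bound (8) by a factor $(1-O(1/D)-o(1))\sqrt{\ln n}$. Taking $D$ large in terms of $\delta$ proves the main assertion.

*Variants.* By (1), passing to expected error changes $\lambda$ by at most $\ln|\mathcal X|=o(\lambda)$. If repetitions are forbidden, supply $J^2$ copies of each example, which is enough for (8).

Finally, to make the rivals distinct as functions, add for each rival a private example that refutes it alone. In the lower bound, replace each private example by an ordinary one that refutes the same rival. This only adds refutations, so the rivals $g_I$ found for the modified sequence also serve for the original one. ∎

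**Proof of Theorem 5.** (i) Suppose we can find a cover of size $\hat\tau$. We may assume $\hat\tau\le\lceil2B\rceil$, since the block in line 5 of Policy 1 is a cover. Show the block from (6) with $\theta=\sqrt{\lambda\hat\tau/\tau}$, followed by $\lceil2\lambda/\theta\rceil$ copies of the cover. Lemma A gives $\mathrm{fail}\le\epsilon$. By (4), the length is
$$O\big(B+\sqrt{\tau\hat\tau\lambda}\big)=O_b\big(\sqrt{\hat\tau/\tau}\big)\,\mathrm{OPT}(\epsilon).$$

It remains to find a small cover. Under $z^1/\tau$, the examples refuting a given rival have mass at least $1/(2\tau)$ within one of the two label classes, where they are cut out by a halfspace. So the union of two $\frac1{2\tau}$-nets for halfspaces, one for each class, is a cover.

A random sample of size $O(d\tau\ln2\tau)$ is such a net with constant probability (Blumer et al., 1989). For $d\le3$, nets of size $O(\tau)$ for weighted points can be computed in polynomial time (Matoušek, 1992; Brönnimann & Goodrich, 1995).

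(ii) Choose a point of the hyperplane of $h^*$ that lies on no different hyperplane of the arrangement. Take one example from each of the two cells adjacent to this point. These examples have opposite labels. A rival with a different hyperplane gives them the same label, and a rival with the same hyperplane mislabels both. So they form a cover.

After $j$ such pairs, $1-P_t(h^*)\le2^{-j}/P_0(h^*)$. By Lemma A,
$$\Big\lceil\log_2\frac1{P_0(h^*)}\Big\rceil+\Big\lceil\sqrt{2\log_2(1/\epsilon)}\,\Big\rceil+1$$
pairs suffice. Any examples from the two cells can be used in each pair. ∎
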